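\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Krylov projected Gauss-Newton method for constrained nonlinear
least-squares: complexity below $\epsilon^{-2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we minimize the Euclidean norm of a nonlinear map over a closed
convex set in $\R^n$, using only values of the map and of its Jacobian. The
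modified projected Gauss-Newton method reaches an $\epsilon$-stationary point
within $\cO(\epsilon^{-2})$ evaluations. We propose a variant that always keeps
this bound and needs only $\cO(p^{1/4}\epsilon^{-7/4})$ evaluations, up to lower
order terms, when the second derivative is Lipschitz. Here $p\le n$ is the number
of directions in which the feasible set is locally constrained, for instance the
number of nearly active linear inequalities. The bound has no other dependence on
the dimensions, involves neither the norm nor the singular values of the Jacobian,
and is optimal for bounded $p$. Under the Kurdyka-Lojasiewicz (KL) property with
parameter $q<2$, the exponent $q/(2-q)$ of the known rate is multiplied by a factor
between $8/7$ and $2$. Finally, we verify the assumptions for the power flow problem.
\end{abstract}

\section{Introduction}
\noindent Parameter identification, data fitting and the analysis of electric grids
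all lead to constrained nonlinear least-squares problems:
\begin{equation}\label{eq:pb}
\min_{x\in\R^n} f(x):=\|F(x)\|+I_{\bC}(x),
\end{equation}
where $F:\R^n\to\R^m$ has an $L$-Lipschitz Jacobian $\nabla F$ and $I_{\bC}$ is the
indicator function of a nonempty closed convex set. Extending a scheme of Nesterov
\cite{Nes}, Nabou, Toma and Necoara \cite{NTN} studied the modified projected
Gauss-Newton (MPG-N) method, which iterates the map:
\begin{equation}\label{eq:gn}
T(x)=\arg\min_{y\in\bC}\Psi(y;x),\qquad
\Psi(y;x)=\|F(x)+\nabla F(x)(y-x)\|+\frac L2\|y-x\|^2 .
\end{equation}
Without any nondegeneracy of $\nabla F$, they proved that $N$ iterations bring the
stationarity measure down to $\cO(N^{-1/2})$ (see also \cite{DP}). Under the KL
property with parameter $q$, they obtained linear convergence in function values for
$q\ge2$ and the rate $\cO(N^{-q/(2-q)})$ for $q<2$. These estimates do not depend on
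$n$, $m$ or $\|\nabla F\|$. The accelerated Levenberg-Marquardt method of \cite{MOT}
also has complexity of order $\epsilon^{-2}$, and Yudin and Gasnikov \cite{YG} showed
that this order is optimal for Gauss-Newton-type methods if only the Jacobian is
Lipschitz.

\medskip
\noindent In most applications $F$ is smoother. For unconstrained minimization of a
function with Lipschitz gradient and Hessian, $\cO(\epsilon^{-7/4})$ gradients suffice
\cite{CDHS,LL}, and this is optimal \cite{Zhou,ZW}. These results do not transfer to
\eqref{eq:pb}, for two reasons. First, $\|F\|$ is nonsmooth, while the smoothness
constants of $\|F\|^2$ grow with $\|\nabla F\|$. Second, the acceleration relies on
moves along directions of negative curvature, and constraints can block such moves.
For bound constraints the order $\epsilon^{-7/4}$ was obtained in \cite{XW}, but for
relaxed optimality conditions. For general convex constraints, with projections
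counted, an $\Omega(\epsilon^{-2})$ barrier is given in \cite{Bar}. Fewer evaluations
suffice if one computes second derivatives \cite{NN}, or approximates them by finite
differences, which costs $\cO(\sqrt n\,\epsilon^{-3/2})$ gradients for the sum of a
smooth and a convex function \cite{DG}.

\medskip
\noindent This raises the question whether the rates of \cite{NTN} can be improved,
with the same oracle and the same stationarity measure, without paying for the
dimension or for the conditioning of $\nabla F$. We show that they can. The price
for the constraints is a factor $p^{1/4}$, where $p$ counts the locally constrained
directions (Definition~\ref{def:type}). Our Krylov projected Gauss-Newton (KPG-N)
method has the guarantees of MPG-N whenever $\nabla F$ is Lipschitz. If $\nabla^2F$ is
Lipschitz too, with a constant that the method need not know, then after $N$
evaluations of $(F,\nabla F)$ it has the following rates, where $f_*$ is the limit of
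the function values:
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcc}
\hline
 & MPG-N \cite{NTN} & KPG-N\\ \hline
stationarity measure & $N^{-1/2}$ & $N^{-4/7}$\\
$f-f_*$ under KL, $f_*=0$, $q<2$ & $N^{-q/(2-q)}$ & $N^{-8q/(14-7q)}$\\
$f-f_*$ under KL, $f_*>0$, $q\le3/2$ & $N^{-q/(2-q)}$ & $N^{-4q/(7-4q)}$\\
$f-f_*$ under KL, $f_*>0$, $3/2\le q<2$ & $N^{-q/(2-q)}$ & $N^{-2q/(2-q)}$\\ \hline
\end{tabular}
\end{center}
To our knowledge, the bound $\cO(p^{1/4}\epsilon^{-7/4})$ is new even for a smooth
objective under $p$ linear inequalities. The choice $p=n$ is allowed for every closed
convex set, and then the stationarity rate becomes $N^{-2/3}$, with a constant
depending on $n$.

\medskip
\noindent Several ingredients are borrowed. Testing convexity only along the explored
directions comes from \cite{CDHS,ROW}. Reusing a finite-difference Hessian over several
steps comes from \cite{DCJ,DG}. Residual polynomials of the kind used in
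Lemma~\ref{lem:poly} are classical for linear equations \cite{Nem}. Our main device is
to replace the unconstrained block of the Hessian by the \emph{inverse of a polynomial}
in that block. The free variables can then be eliminated exactly with few evaluations,
and blocked negative curvature is confined to an explicit problem in $p$ variables.

\medskip
\noindent\textit{Content}. Section~\ref{sec:pre} collects definitions and a basic
estimate. Section~\ref{sec:alg} describes the method and proves the rates.
Section~\ref{sec:pf} treats the power flow problem.

\section{Notations and preliminaries}\label{sec:pre}
\noindent Vectors carry the Euclidean norm, and linear and bilinear maps the induced
norms. We write $\cN_{D}(w)$ for the normal cone to a convex set $D$, $\partial f$ for
the limiting subdifferential, and $S_f(x)=\dist(0,\partial f(x))$. An
\emph{evaluation} returns $F(x)$ and $\nabla F(x)$ at one point $x\in\R^n$. Arithmetic
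is exact.

\begin{assumption}\label{as:1}
There is $L>0$ such that $\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|$ for all $x,y\in\R^n$.
\end{assumption}

\begin{assumption}\label{as:2}
$F$ is twice differentiable and there is $\rho\ge0$ such that
$\|\nabla^2F(x)-\nabla^2F(y)\|\le\rho\|x-y\|$ for all $x,y\in\R^n$.
\end{assumption}

\noindent Assumption~\ref{as:1} is in force throughout. It gives:
\begin{equation}\label{eq:model}
f(y)\le\Psi(y;x)\le f(y)+L\|y-x\|^2\qquad\forall x,y\in\bC.
\end{equation}
Let $G(x)=f(x)-\Psi(T(x);x)\ge0$. We call $x\in\bC$ \emph{$\epsilon$-stationary} if
$G(x)\le\epsilon^2/L$. The next standard lemma (compare \cite{DP,NTN}) shows that the
stationarity measure $S_f(y)$ of \cite{NTN} is then at most $4\epsilon$.

\begin{lemma}\label{lem:gn}
Let $x\in\bC$ and let $y$ minimize $f+2L\|\cdot-x\|^2$. Then $f(y)\le f(x)$ and:
\begin{gather*}
f(T(x))\le f(x)-G(x),\qquad f(T(x))\le f(y)+G(x),\\
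\tfrac L2\|T(x)-x\|^2\le G(x),\qquad L\|y-x\|^2\le G(x),\qquad
S_f(y)\le4\sqrt{L\,G(x)}.
\end{gather*}
\end{lemma}
\begin{proof}
From \eqref{eq:model} and the definition of $y$ we have:
\[
f(T(x))\le\Psi(T(x);x)\le\Psi(y;x)\le f(y)+L\|y-x\|^2\le f(x)-L\|y-x\|^2 .
\]
It remains to use $4L(x-y)\in\partial f(y)$ and the $L$-strong convexity of
$\Psi(\cdot\,;x)$.
\end{proof}

\begin{definition}\label{def:type}
Let $p\ge1$ be an integer and $R\in(0,\infty]$. The set $\bC$ has \emph{type $(p,R)$}
at $\bar x\in\bC$ if there are a closed convex set $\bC'$ and a subspace $Z$ of
codimension at most $p$ such that $\bC'+Z=\bC'$, and $\bC'$ coincides with $\bC$ in the
open ball of radius $R$ around $\bar x$.
\end{definition}

\noindent Every closed convex set has type $(n,\infty)$. A set $\{x:Wx\in D\}$, with
$D\subseteq\R^p$ closed and convex, has type $(p,\infty)$. A polyhedron has type $(p,R)$
at $\bar x$ if at most $p$ of its bounding hyperplanes are at distance less than $R$
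from $\bar x$: one drops the other inequalities. From now on we fix $(p,R)$ such that
$\bC$ has this type, with $\bC'$ and $Z$ known, at each point of the level set
$\{f\le f(x_0)\}$.

\begin{definition}
The function $f$ has the \emph{KL property} with parameter $q>0$ on a compact set
$\Omega\subseteq\bC$, where $f\equiv f_*$, if there are $\sigma_q,\eta>0$ such that:
\begin{equation}\label{eq:kl}
f(x)-f_*\le\sigma_q\,S_f(x)^q\quad\text{whenever }\dist(x,\Omega)\le\eta
\text{ and }f_*<f(x)<f_*+\eta .
\end{equation}
\end{definition}

\section{Krylov projected Gauss-Newton method}\label{sec:alg}
\noindent In this section we build the method from three parts: a change of variables,
a rule for Hessian products, and a step. We then derive the rates.

\medskip
\noindent\textit{Change of variables}. Fix $\bar x$ in the level set with
$r=f(\bar x)>0$, and take $\bC'$, $Z$ from Definition~\ref{def:type}. Set:
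\begin{gather*}
\Gamma=r\big(\nabla F(\bar x)^T\nabla F(\bar x)+LrI\big)^{-1/2},\qquad
H(w)=\frac1rF(\bar x+\Gamma w),\qquad \psi(w)=\frac12\|H(w)\|^2,\\
\cD=\{w:\bar x+\Gamma w\in\bC'\},\qquad \cZ=\Gamma^{-1}Z,\qquad \cY=\cZ^\perp,\qquad
\rho_r=\rho+\frac{L^{3/2}}{\sqrt r}.
\end{gather*}
Thus $\cD+\cZ=\cD$ and $\dim\cY\le p$. In these variables the size of the Jacobian
plays no role.

\begin{lemma}\label{lem:scale}
We have $\|\Gamma\|\le\sqrt{r/L}$ and the following statements hold:
\begin{enumerate}
\item Under Assumption~\ref{as:2}, $\|\nabla^2\psi(0)\|\le2$, and $\nabla^2\psi$ is
Lipschitz on the unit ball with constant $\varrho=6\rho_r\sqrt r/L^{3/2}$.
\item Let $w\in\cD$ satisfy $\|w\|\le\frac14$, $\|\Gamma w\|<R$ and
$\dist(0,\nabla\psi(w)+\cN_{\cD}(w))\le\theta$. Then $G(\bar x+\Gamma w)\le24\,r\theta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The definition of $\Gamma$ gives the identity:
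\begin{equation}\label{eq:id}
\|d\|^2=\|\nabla H(0)d\|^2+\frac Lr\|\Gamma d\|^2\qquad\forall d\in\R^n .
\end{equation}
Hence $\|\Gamma\|\le\sqrt{r/L}$ and $\|\nabla H(0)\|\le1$. Also $\|H(0)\|=1$, and
$\nabla H$ is Lipschitz with constant $L\|\Gamma\|^2/r\le1$. On the unit ball we
therefore have $\|\nabla H\|\le2$ and $\|H\|\le\frac52$.

Under Assumption~\ref{as:2}, $\|\nabla^2H\|\le1$ and $\nabla^2H$ is Lipschitz with
constant $\beta=\rho\sqrt r/L^{3/2}$. The Hessian
$\nabla^2\psi=\nabla H^T\nabla H+\sum_iH_i\nabla^2H_i$ then has norm at most $2$ at the
origin, and Lipschitz constant at most $4+2+\frac52\beta\le6(1+\beta)=\varrho$ on the
unit ball. This proves the first statement.

For the second, let $x=\bar x+\Gamma w\in\bC$ and denote:
\[
d=\Gamma^{-1}(T(x)-x),\quad \xi=\sqrt{L/r}\,\|\Gamma d\|,\quad
a=\|H(w)\|,\quad \ell=\|H(w)+\nabla H(w)d\| .
\]
Then $a\ge1-\frac14-\frac1{32}\ge\frac12$ and $G(x)/r=a-\ell-\xi^2/2$, so $\ell\le a$.
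Since $\bC$ and $\bC'$ coincide near $x$, we have $w+td\in\cD$ for small $t>0$, and thus
$-\ip{\nabla\psi(w)}{d}\le\theta\|d\|$. Further,
$\|(\nabla H(w)-\nabla H(0))d\|\le L\|\Gamma w\|\|\Gamma d\|/r\le\xi$, so \eqref{eq:id}
yields $\|d\|^2\le2\|\nabla H(w)d\|^2+3\xi^2$. Using $a(a-\ell)\le a^2-\ell^2$, we get:
\[
\frac{G(x)}{2r}\le a^2-\ell^2-\frac{a\xi^2}2
\le2\theta\|d\|-\|\nabla H(w)d\|^2-\frac{\xi^2}4
\le2\theta\|d\|-\frac{\|d\|^2}{12}\le12\theta^2 .\qedhere
\]
\end{proof}

\noindent\textit{Hessian products}. The method requests products $Av$ with an
approximation $A$ of $\nabla^2\psi(0)$, for adaptively chosen vectors $v$. Given
$h\in(0,1]$, we keep an orthonormal basis $v_1,v_2,\dots$ of the span of the requests.
When $v_i$ is added, we spend one evaluation to compute:
\begin{equation}\label{eq:fd}
a_i=\frac{\nabla\psi(hv_i)-\nabla\psi(0)}h,\qquad
Av_i=a_i+\sum_{j<i}\big(\ip{a_j}{v_i}-\ip{a_i}{v_j}\big)v_j .
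\end{equation}
Requests are answered by linearity.

\begin{lemma}\label{lem:fd}
All the answers are exact products with a single symmetric matrix $A$. Under
Assumption~\ref{as:2}, this matrix can be chosen so that
$\|A-\nabla^2\psi(0)\|\le\sqrt n\,\varrho h$.
\end{lemma}
\begin{proof}
For the analysis only, continue \eqref{eq:fd} until the $v_i$ form a basis of $\R^n$.
Then $\ip{Av_i}{v_j}=\ip{a_i}{v_j}=\ip{Av_j}{v_i}$ for $i\le j$. Since
$\|a_i-\nabla^2\psi(0)v_i\|\le\varrho h/2$, the squared Frobenius norm of
$A-\nabla^2\psi(0)$ is at most $2n(\varrho h/2)^2$.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $k\ge1$ be an integer and $\alpha=k^{-2}$. There is an explicit polynomial $Q_k$ of
degree $3k-2$ such that:
\[
t+3\alpha\le\frac1{Q_k(t)}\le t+4\alpha\qquad\forall t\in[-\alpha,3].
\]
\end{lemma}
\begin{proof}
Let $\mathsf T_{3k}$ be the Chebyshev polynomial of degree $3k$, put $u=t+3\alpha$ and
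define:
\[
\pi(u)=\frac{1-\mathsf T_{3k}(1-u/3)}{3k^2u},\qquad Q_k(t)=\frac{1-\pi(u)}u .
\]
Since $\mathsf T_{3k}(1)=1$ and $\mathsf T_{3k}'(1)=9k^2$, $\pi$ is a polynomial with
$\pi(0)=1$. Hence $Q_k$ is a polynomial of degree $3k-2$. For $t\in[-\alpha,3]$ we have
$u\in[2\alpha,6]$, so $0\le u\pi(u)\le\frac23\alpha$ and $0\le\pi(u)\le\frac13$.
Therefore $1/Q_k(t)-u=u\pi(u)/(1-\pi(u))\in[0,\alpha]$.
\end{proof}

\noindent\textit{The step}. Fix $k$, $\alpha=k^{-2}$, a radius $s>0$ and a point
$w\in\cD$. Let $g=\nabla\psi(w)$, let $\Pi$ be the orthogonal projector onto $\cZ$, and
let $A_{\cZ}=\Pi A\Pi$. We request the products with $A$ on $\cY$ and on the block
Krylov space:
\[
U=\operatorname{span}\{A_{\cZ}^{\,i}b:\ b\in U_0,\ 0\le i\le3k-1\}\subseteq\cZ,\qquad
U_0=\operatorname{span}\{\Pi g\}+\Pi A\cY .
\]
The step $d$ at $w$ is obtained without further evaluations:
\begin{enumerate}
\item[(S1)] If some unit vector $v\in U$ has $\ip{Av}{v}<-\alpha$, take $d=\pm sv$ with
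$\ip gd\le0$.
\item[(S2)] Otherwise, let $z(y)=-Q_k(A_{\cZ})\Pi(g+Ay)$ for $y\in\cY$, and let
$D_w=\{y\in\cY:w+y\in\cD\}$. Starting from $y_0=0$, define for $0\le i<k^2$:
\begin{equation}\label{eq:pg}
e_i=(I-\Pi)\big(g+Ay_i+Az(y_i)\big)+3\alpha y_i,\qquad
y_{i+1}=\operatorname{proj}_{D_w}\big(y_i-\tfrac16e_i\big).
\end{equation}
Call $y_{i+1}+z(y_i)$ \emph{terminal} if $\|y_{i+1}-y_i\|\le\alpha s/2$. Follow the
polygonal path with vertices:
\[
0,\quad y_0+z(y_0),\quad y_1+z(y_0),\quad y_1+z(y_1),\quad y_2+z(y_1),\quad\dots,\quad
y_{k^2}+z(y_{k^2-1}).
\]
Stop on first reaching a point of norm $s$, a terminal vertex, or the end of the path,
and let $d$ be that point.
\end{enumerate}
In all cases $\|d\|\le s$ and $w+d\in\cD$, because $\cD=w+D_w+\cZ$ and $D_w$ is convex.
The next lemma is the core of the analysis. It does not require $A$ to be positive
semidefinite.

\begin{lemma}\label{lem:step}
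Suppose $\|A\|\le3$ and let $\chi(d)=\ip gd+\frac12\ip{Ad}d+\frac\alpha4\|d\|^2$. If the
step $d$ is not terminal, then $\chi(d)\le-\frac14\alpha s^2$. If it is terminal, then
$\chi(d)\le0$ and:
\[
\dist\big(0,\ g+Ad+\cN_{\cD}(w+d)\big)\le\tfrac{17}2\,\alpha s .
\]
\end{lemma}
\begin{proof}
In case (S1), $\chi(d)\le-\frac12\alpha s^2+\frac14\alpha s^2$. Consider case (S2), and
let $A_U:U\to U$ be the compression of $A$ to $U$. Its spectrum lies in $[-\alpha,3]$.
For $b\in U_0$ and $i\le3k-1$ we have $A_{\cZ}^{\,i}b=A_U^{\,i}b$, by induction on $i$.
Since $Q_k$ has degree $3k-2$, it follows that:
\begin{equation}\label{eq:kry}
z(y)=-Q_k(A_U)\Pi(g+Ay)\in U,\qquad \Pi Az(y)=A_Uz(y)\qquad\forall y\in\cY .
\end{equation}
Define a symmetric block diagonal operator $E$ on $\cY\oplus U$ by $E=3\alpha I$ on
$\cY$ and $E=Q_k(A_U)^{-1}-A_U$ on $U$. By Lemma~\ref{lem:poly},
$3\alpha I\preceq E\preceq4\alpha I$. Hence, on $\cY\oplus U$:
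\begin{equation}\label{eq:chi}
\tilde\chi(d):=\ip gd+\tfrac12\ip{Ad}d+\tfrac12\ip{Ed}d\ \ge\
\chi(d)+\tfrac54\alpha\|d\|^2 .
\end{equation}

For fixed $y\in\cY$, the function $z\mapsto\tilde\chi(y+z)$ on $U$ has linear term
$\Pi(g+Ay)$ and Hessian $Q_k(A_U)^{-1}\succ0$. By \eqref{eq:kry}, its exact minimizer is
$z(y)$. So $\tilde\chi$ does not increase along the legs of the path on which $y$ is
fixed. In the variable $y$, the gradient of $\tilde\chi$ at $y_i+z(y_i)$ is $e_i$, and
the Hessian is at most $6I$. With $\zeta_i=y_{i+1}-y_i$, the projection in \eqref{eq:pg}
gives $\ip{e_i}{\zeta_i}\le-6\|\zeta_i\|^2$, and thus:
\[
\tilde\chi\big(y_i+t\zeta_i+z(y_i)\big)\le
\tilde\chi\big(y_i+z(y_i)\big)-3t\|\zeta_i\|^2\qquad\forall t\in[0,1].
\]
Consequently $\chi\le\tilde\chi\le0$ on the whole path. If $\|d\|=s$, then \eqref{eq:chi}
gives $\chi(d)\le-\frac54\alpha s^2$. If the end is reached without meeting a terminal
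vertex, then $\chi(d)\le-3k^2(\alpha s/2)^2=-\frac34\alpha s^2$. This proves the first
statement.

Finally, let $d=y_{i+1}+z(y_i)$ be terminal and let $d'=y_i+z(y_i)$, so that
$\|d'\|\le s$. The vector $\nu=-6\zeta_i-e_i$ belongs to $\cY$ and is normal to $D_w$ at
$y_{i+1}$, hence $\nu\in\cN_{\cD}(w+d)$. By \eqref{eq:kry},
$\Pi(g+Ad')+Ez(y_i)=0$, which means that $g+Ad'+Ed'=e_i$. Therefore:
\[
\|g+Ad+\nu\|=\|(A-6I)\zeta_i-Ed'\|\le9\cdot\frac{\alpha s}2+4\alpha s .\qedhere
\]
\end{proof}

\noindent The part of $U$ generated by $\Pi A\cY$ is the expensive one, and it does not
depend on $w$. We therefore use it for $p$ consecutive steps. Given $\epsilon>0$, the
\emph{Krylov phase of level $k$ at $\bar x$} is as follows. If
\begin{equation}\label{eq:guard}
pk^2\epsilon\le\min\{\sqrt{Lr},\,LR\},\qquad r=f(\bar x),
\end{equation}
is violated, it returns $\bar x$. Otherwise it sets:
\begin{equation}\label{eq:par}
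\alpha=\frac1{k^2},\qquad s=\frac{k^2\epsilon}{50\sqrt{Lr}},\qquad
h=\frac{ps}{\sqrt n},\qquad w=0 .
\end{equation}
It then updates $w\leftarrow w+d$, always with the same $A$, until a step is terminal or
$p$ steps have been made, and returns $\bar x+\Gamma w$. By \eqref{eq:guard}, throughout
the phase we have:
\begin{equation}\label{eq:ball}
\|w\|\le ps\le\tfrac1{50},\qquad \|\Gamma w\|\le\frac{pk^2\epsilon}{50L}<R .
\end{equation}
In particular, the returned point lies in $\bC$. The complete algorithm is the following.

\begin{center}
\fbox{\parbox{13.5cm}{
\textbf{KPG-N algorithm}\\
Choose $x_0\in\bC$ and $\epsilon>0$. Set $x=x_0$, $k=1$ and repeat the following cycle:
\begin{enumerate}
\item Set $\bar x=x$. If $k\ge2$, let $x'$ be the output of the Krylov phase of level
$k$ at $\bar x$, and set $x=x'$ if $f(x')\le f(\bar x)$.
\item Do $p$ times if $k=1$, and once if $k\ge2$:\\
if $G(x)\le\epsilon^2/L$, stop and return $x$ and $T(x)$; otherwise set $x=T(x)$.
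\item If $f(\bar x)-f(x)\ge10^{-4}pk^2\epsilon^2/L$, the cycle is \emph{successful}: set
$k=2k$.\\ Otherwise it has \emph{failed}: set $k=k/2$.
\end{enumerate}}}
\end{center}

\noindent Each update in step 2 lowers $f$ by more than $\epsilon^2/L$. Hence the
algorithm stops, and a cycle of level $1$ never fails. The requests made in a Krylov
phase span a space of dimension at most $\min\{p+3kp+3kp,\,n\}$, and a cycle needs at
most $p+1$ other evaluations. Thus a cycle of level $k$ uses at most:
\begin{equation}\label{eq:cost}
\min\{9pk,\ n+2p\}\ \text{ evaluations}\quad\text{and}\quad
pk^2\ \text{ projections \eqref{eq:pg}}.
\end{equation}

\subsection{Convergence analysis}
\noindent We first show that a cycle cannot fail unless its level exceeds:
\[
\kappa(r)=\min\left\{\Big(\frac{L^2}{p\,\epsilon\,\rho_r}\Big)^{1/4},\
\Big(\frac{LR}{p\,\epsilon}\Big)^{1/2}\right\},\qquad \kappa(0)=0 .
\]
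Note that $\kappa$ is nondecreasing in $r$.

\begin{lemma}\label{lem:cycle}
Let Assumptions~\ref{as:1} and \ref{as:2} hold. A cycle of level
$k\le\kappa(f(\bar x))$ either is successful or stops the algorithm.
\end{lemma}
\begin{proof}
We may assume $k\ge2$. Since $\rho_r\ge L^{3/2}/\sqrt r$, condition \eqref{eq:guard}
holds. By Lemmas~\ref{lem:scale} and \ref{lem:fd} and by \eqref{eq:par}, for
$\|w\|\le ps$ we have:
\[
\|A-\nabla^2\psi(w)\|\le2\varrho\,ps=\frac{12}{50}\cdot\frac{pk^2\epsilon\rho_r}{L^2}
\le\frac\alpha2 .
\]
In particular $\|A\|\le3$, and each step of the phase satisfies:
\[
\psi(w+d)\le\psi(w)+\chi(d),\qquad \|\nabla\psi(w+d)-g-Ad\|\le\tfrac12\alpha s .
\]
By Lemma~\ref{lem:step}, $\psi$ does not increase, so $x'$ is accepted. If the last step
is terminal, then by \eqref{eq:ball} the second part of Lemma~\ref{lem:scale} applies
with $\theta=9\alpha s$. It gives:
\[
G(x')\le24\,r\,(9\alpha s)^2=\frac{24\cdot81}{2500}\cdot\frac{\epsilon^2}L
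\le\frac{\epsilon^2}L,
\]
and the algorithm stops. Otherwise $p$ nonterminal steps are made, and the final $w$
satisfies $\psi(w)\le\frac12-\frac14p\alpha s^2$. Then:
\[
f(x')=r\sqrt{2\psi(w)}\le r\big(\tfrac12+\psi(w)\big)\le r-\tfrac14rp\alpha s^2
=r-10^{-4}pk^2\epsilon^2/L .\qedhere
\]
\end{proof}

\noindent We can now prove our main result.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:1} hold and $f(x_0)>0$. Then KPG-N returns an
$\epsilon$-stationary point $x$. Let $N$ be the number of evaluations it uses, and denote:
\[
\Delta=f(x_0)-f(T(x))\le f(x_0)-\inf f,\qquad K=\frac{L\Delta}{\epsilon^2}.
\]
The following bounds hold with absolute constants:
\begin{enumerate}
\item $N=\cO(1+K)$. The method solves at most $N$ subproblems \eqref{eq:gn} and computes
$\cO(K)$ projections in dimension at most $p$.
\item If Assumption~\ref{as:2} holds and $\bar\rho=\rho+L^{3/2}/\sqrt{f(x_0)}$, then:
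\begin{equation}\label{eq:main}
N=\cO\left(\frac{p^{1/4}L^{1/2}\bar\rho^{\,1/4}\Delta}{\epsilon^{7/4}}
+\sqrt{\frac{pL}R}\,\frac{\Delta}{\epsilon^{3/2}}+\sqrt{pK}+1\right).
\end{equation}
\item If Assumption~\ref{as:2} holds and $(p,R)=(n,\infty)$, then also
$N=\cO\big(\sqrt{n\bar\rho}\,\Delta\,\epsilon^{-3/2}+n\log(2+K)\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let cycle $i$ have level $k_i$ and start at the value $r_i$ of $f$. The $r_i$ are
nonincreasing, and each successful cycle satisfies:
\begin{equation}\label{eq:succ}
pk_i^2\le10^4\,\frac L{\epsilon^2}\,(r_i-r_{i+1}).
\end{equation}
Charge each failed cycle of level $k$, and the last cycle if its level is $k\ge2$, to the
most recent successful cycle of level $k/2$. No cycle is charged twice, since after a
failure at level $k$ this level is reached again only through a new success at level
$k/2$. The bounds \eqref{eq:cost} grow at most four times when $k$ is doubled. A last
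cycle of level $1$ uses at most $1+\min\{p,K\}\le1+\sqrt{pK}$ evaluations. Hence it
suffices to sum \eqref{eq:cost} over the successful cycles. By \eqref{eq:succ}, the sum of
$pk_i^2$ over these cycles is $\cO(K)$. Since we count one evaluation at the solution of
each subproblem \eqref{eq:gn}, the first statement follows.

Let Assumption~\ref{as:2} hold. The successful cycles that precede every failure, if
any, have levels $1,2,4,\dots,\bar k$, where $p\bar k^2\le10^4K$ by \eqref{eq:succ}. They
use $\cO(p\bar k)=\cO(\sqrt{pK})$ evaluations, and $\cO(n\log(2+K))$ evaluations if $p=n$.

After the first failure we always have $k_i>\kappa(r_i)/2$. Indeed, if cycle $i$ fails,
Lemma~\ref{lem:cycle} gives $k_{i+1}=k_i/2>\kappa(r_i)/2\ge\kappa(r_{i+1})/2$, and a
success preserves the inequality. Let $\mathcal S$ be the set of successful cycles after
the first failure. Using \eqref{eq:succ} and the monotonicity of $\kappa$, we get for
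$c\in\{1,2\}$:
\begin{equation}\label{eq:sum}
\sum_{i\in\mathcal S}pk_i^{2-c}
\le10^4\frac L{\epsilon^2}\sum_{i\in\mathcal S}\frac{r_i-r_{i+1}}{k_i^c}
\le4\cdot10^4\frac L{\epsilon^2}\int_{f(x_0)-\Delta}^{f(x_0)}\frac{dr}{\kappa(r)^c}.
\end{equation}
For $b\in(0,1)$, the integral of $r^{-b}$ over this interval is at most
$\Delta f(x_0)^{-b}/(1-b)$. Hence the integral of $\rho_r^{c/4}$ is at most
$3\Delta\bar\rho^{\,c/4}$. Moreover:
\[
\frac1{\kappa(r)}\le\frac{(p\epsilon\rho_r)^{1/4}}{L^{1/2}}
+\Big(\frac{p\epsilon}{LR}\Big)^{1/2}.
\]
Thus \eqref{eq:sum} with $c=1$ gives the first two terms of \eqref{eq:main}. If
$(p,R)=(n,\infty)$, each cycle uses at most $3n$ evaluations, and \eqref{eq:sum} with
$c=2$ gives the third statement.
\end{proof}

\noindent For bounded $p$ the leading term of \eqref{eq:main} cannot be improved. Consider
functions $\varphi$ with $L$-Lipschitz gradient, $\rho$-Lipschitz Hessian and initial gap
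at most $\Delta$, in arbitrary dimension. By \cite[Theorem 3.1]{ZW} (see \cite{Zhou} for
deterministic methods), finding a point with $\|\nabla\varphi\|\le\epsilon$ takes
$\Omega(L^{1/2}\rho^{1/4}\Delta\epsilon^{-7/4})$ first-order queries, provided that
$L^2/(\rho\epsilon)$ and $\Delta\rho^{1/2}\epsilon^{-3/2}$ exceed absolute constants. Take
$m=1$, $\bC=\R^n$ and $F=\varphi+c$, with $c$ so large that $F>0$ and
$\bar\rho\le2\rho$. By Lemma~\ref{lem:gn}, an $\epsilon$-stationary point has
$\|\nabla\varphi\|\le5\epsilon$. In this range, \eqref{eq:main} with $(p,R)=(1,\infty)$
matches the lower bound up to a constant.

\medskip
\noindent Since $\Delta\le f(x_0)$, small residuals do no harm in \eqref{eq:main}:
\begin{equation}\label{eq:split}
L^{1/2}\bar\rho^{\,1/4}\Delta\,\epsilon^{-7/4}\le
L^{1/2}\rho^{1/4}\Delta\,\epsilon^{-7/4}+K^{7/8}.
\end{equation}
To obtain rates without fixing the accuracy, we use \emph{restarted KPG-N}. For $j\ge1$,
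run $j$ starts from $x_{j-1}$ with tolerance $\epsilon_j=2^{-j}$ and returns $\hat x_j$
and $x_j=T(\hat x_j)$. Let $\hat y_j$ minimize $f+2L\|\cdot-\hat x_j\|^2$, and let $j(N)$
be the last run completed within $N$ evaluations.

\begin{corollary}\label{cor:rate}
Let Assumptions~\ref{as:1} and \ref{as:2} hold. Then restarted KPG-N satisfies:
\[
\dist\big(0,\partial f(\hat y_{j(N)})\big)=\cO\big(N^{-4/7}\big),
\]
with a constant depending only on $L,\rho,p,R$ and $f(x_0)$. Every limit point of $(x_j)$
is stationary for \eqref{eq:pb}.
\end{corollary}
\begin{proof}
A run started at a zero of $F$ stops at once. By \eqref{eq:main} and \eqref{eq:split}, the
first $j+1$ runs use $\cO(\epsilon_j^{-7/4})$ evaluations, so
$\epsilon_{j(N)}=\cO(N^{-4/7})$. Lemma~\ref{lem:gn} gives $S_f(\hat y_j)\le4\epsilon_j$ and
$\|\hat y_j-x_j\|\le3\epsilon_j/L$. Since $f$ is continuous on $\bC$, the graph of
$\partial f$ is closed, and the last claim follows.
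\end{proof}

\subsection{Improved rates under KL}
\noindent Under the KL property, each run leaves only a small gap to the next one, and
Theorem~\ref{th:main} turns this into a rate. Let $f_*=\lim f(x_j)$ and let
$\Omega(x_0)$ be the set of limit points of $(x_j)$.

\begin{theorem}\label{th:kl}
Let Assumptions~\ref{as:1} and \ref{as:2} hold. Suppose that the sequence $(x_j)$ of
restarted KPG-N is bounded and that $f$ satisfies \eqref{eq:kl} on $\Omega(x_0)$.
\begin{itemize}
\item If $q\ge2$, then $f(x_{j(N)})$ converges to $f_*$ linearly in $N$.
\item If $q<2$, then $f(x_{j(N)})-f_*=\cO(N^{-q/\gamma})$, where:
\[
\gamma=\max\Big\{1-\frac q2,\ \frac74-q\Big\}\ \text{ if }f_*>0,\qquad
\gamma=\frac78(2-q)\ \text{ if }f_*=0 .
\]
For $N$ sufficiently large, the constant depends only on $L,\rho,p,R,q,\sigma_q$ and $f_*$.
\end{itemize}
\end{theorem}
\begin{proof}
We have $\dist(\hat y_j,\Omega(x_0))\to0$ and
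$f(\hat y_j)\le f(\hat x_j)\le f(x_{j-1})\to f_*$. Thus, for large $j$, either
$f(\hat y_j)\le f_*$ or \eqref{eq:kl} applies at $\hat y_j$. In both cases
Lemma~\ref{lem:gn} gives:
\begin{equation}\label{eq:gap}
f(x_j)-f_*\le f(\hat y_j)-f_*+\epsilon_j^2/L\le\sigma_q(4\epsilon_j)^q+\epsilon_j^2/L .
\end{equation}
The right-hand side bounds the quantity $\Delta$ of run $j+1$. If $q\ge2$, then
$K=\cO(1)$. Each late run uses $\cO(1)$ evaluations by Theorem~\ref{th:main}, and
\eqref{eq:gap} yields linear convergence.

If $q<2$, then $\Delta=\cO(\epsilon_j^q)$ and $K=\cO(\epsilon_j^{q-2})$. When $f_*>0$ we
have $\bar\rho\le\rho+L^{3/2}/\sqrt{f_*}$, so by \eqref{eq:main} the run uses
$\cO(\epsilon_j^{q-7/4}+\epsilon_j^{q/2-1})$ evaluations. When $f_*=0$, inequality
\eqref{eq:split} adds the term $K^{7/8}=\cO(\epsilon_j^{-7(2-q)/8})$, which dominates the
other two. In both cases the cost is $\cO(\epsilon_j^{-\gamma})$ with $\gamma>0$. Summing
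the geometric series, the first $j+1$ runs use $\cO(\epsilon_j^{-\gamma})$ evaluations once
$j$ is large. Hence $\epsilon_{j(N)}=\cO(N^{-1/\gamma})$, and \eqref{eq:gap} concludes the
proof.
\end{proof}

\noindent Without Assumption~\ref{as:2}, the same two proofs, with the first part of
Theorem~\ref{th:main}, give the rate $N^{-1/2}$ and $\gamma=2-q$. These are the rates of
\cite{NTN}.

\medskip
\noindent The nondegenerate case benefits as well. Suppose that $S_f(x)\ge\sigma>0$
whenever $0<f(x)\le f(x_0)$, and let $K_0=Lf(x_0)/\sigma^2\ge1$. For $\bC=\R^n$, the method
of \cite{Nes} reaches the residual $\sigma^2/L$ in $\cO(K_0)$ iterations, which is the
optimal order under Assumption~\ref{as:1} alone \cite{YG}. Run KPG-N with
$\epsilon=\sigma/5$. The point $y$ of Lemma~\ref{lem:gn} must then be a zero of $F$, so
$f(T(x))\le\sigma^2/(25L)$. If $F$ is quadratic and $R=\infty$, this takes only
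$\cO(p^{1/4}K_0^{7/8})$ evaluations, by Theorem~\ref{th:main}, \eqref{eq:split} and the
inequality $\min\{K_0,\sqrt{pK_0}\}\le p^{1/4}K_0^{3/4}$.

\section{Power flow analysis}\label{sec:pf}
\noindent Consider a grid with $n_b$ buses, admittance matrix $Y$ and prescribed complex
powers $\mathsf s$. Write the voltage at bus $l$ as $v_l=u_le^{\mathrm i\theta_l}$.
Following \cite{NTN}, let $F(u,\theta)$ collect the real and imaginary parts of
$\operatorname{diag}(vv^HY^H)-\mathsf s$. As $F$ is periodic in the angles, the bounds on
$\theta$ can be dropped, and we take:
\[
\bC=[u_{\min},u_{\max}]^{n_b}\times\R^{n_b}.
\]
Shifting all the angles by the same amount leaves $F$ unchanged, so the Jacobian is
singular at every point.

The map $F$ is quadratic in $u$ and trigonometric in $\theta$. Multiply it by a smooth,
compactly supported function of $u$ that equals one near the box. This does not alter the
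problem, and makes Assumptions~\ref{as:1} and \ref{as:2} hold. The set $\bC$ always has
type $(n_b,\infty)$. It has type $(p,R)$ wherever at most $p$ buses have a voltage
magnitude closer than $R$ to a limit. Hence the factor $p^{1/4}$ in \eqref{eq:main} is
governed by the number of buses operating near their limits.

Reducing the angles modulo $2\pi$ between runs keeps $(x_j)$ bounded. Finally, $f$ is
subanalytic and continuous on its closed domain. By \cite[Theorem 3.1]{BDL}, such a
function satisfies \eqref{eq:kl} near each stationary point, with some $q>1$, and by
compactness it does so on $\Omega(x_0)$. Thus Corollary~\ref{cor:rate} and
Theorem~\ref{th:kl} apply to every instance, whether or not the power flow equations have
a solution in $\bC$.

\section{Conclusion}
\noindent We have introduced a Krylov projected Gauss-Newton method for constrained
nonlinear least-squares. It retains the guarantees of the modified projected Gauss-Newton
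method. Under a Lipschitz second derivative, it improves the stationarity rate from
$N^{-1/2}$ to $N^{-4/7}$, as well as every sublinear KL rate. The gain concerns evaluations
and Gauss-Newton subproblems; our bound on the number of $p$-dimensional projections
remains $\cO(\epsilon^{-2})$. We do not know whether the factor $p^{1/4}$ or the KL
exponents are sharp, and we have not tested the method numerically.

\end{document}
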